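# Rainbow Differential Privacy Beyond Homogeneous Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rainbow differential privacy (DP), every dataset ranks the $q$ possible outputs, and a mechanism is prescribed at the boundary datasets, where the ranking changes. The goal is a private extension that dominates all others. Gu et al. proved that one exists if boundary datasets with the same ranking carry the same distribution. We weaken this homogeneity assumption with no loss in privacy or utility, and we give matching converses. For $\epsilon$-DP, we characterize exactly the sets of distributions from which boundary datasets may choose freely, and we give the optimal mechanism in closed form. For all $q\ge3$ and all $(\epsilon,\delta)$, we find the exact boundary error below which every extendable boundary condition has an optimal extension. For $\epsilon$-DP with $q\le e^\epsilon+2$, this error is $e^\epsilon/(e^\epsilon+1)$. We also answer a question of Gu et al. by showing that a lexicographically optimal mechanism can exist when no dominance-optimal one does.

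***Keywords:*** differential privacy, optimal mechanism, dominance ordering, boundary condition

## 1 Introduction

Differential privacy (DP) [1] requires a mechanism to have similar output distributions on neighboring datasets. A mechanism fixed on some datasets therefore constrains its own behavior on all the others. Borgs et al. [2] showed that an $\epsilon$-DP mechanism on a subset of the datasets always has a $2\epsilon$-DP extension, and Liu and Qiu [3] developed extension procedures for metric DP. A more demanding goal is an extension that keeps the privacy parameters and is best at every dataset simultaneously.

D'Oliveira, Médard, and Sadeghi [4] reached this goal for binary queries by fixing the mechanism at the boundary, where the true answer changes. Torkamani et al. [5] gave a criterion and a formula for arbitrary binary boundary conditions. Zhou et al. [6] introduced rankings of the outputs, called rainbows, and treated three outputs.

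Gu et al. [7] handled any number of outputs. Their main theorem gives a unique optimal $(\epsilon,\delta)$-DP extension of every valid *homogeneous* boundary condition, in which boundary datasets with the same rainbow share one distribution. They also exhibited a non-homogeneous condition with no optimal extension. To our knowledge, theirs is the most general existence theorem for three or more outputs. It leaves open which departures from homogeneity are harmless.

### 1.1 Main Contributions

Theorem 1 replaces homogeneity by either of two conditions. The first applies to all $(\epsilon,\delta)$, and includes both the homogeneous case of [7] and the binary case. The second applies to $\epsilon$-DP. It holds whenever *some* extension outputs the favorite color with probability at least $1/(e^\epsilon+1)$ at every dataset, however the boundary distributions differ.

We then prove two exact results. Theorem 2 characterizes, for $\epsilon$-DP, the sets of distributions that can replace the single boundary distribution of [7]. Theorem 3 determines, for all parameters, the largest boundary error at which homogeneity can be dropped altogether. Our main tool is a change of coordinates in which one optimal step away from the boundary is division by $e^\epsilon$.

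We also settle two questions from [7], on lexicographic optimality and on continuous alphabets, and we correct the formula given there for $\delta>0$.

### 1.2 Organization of the Paper

Section 2 describes the model. Section 3 states the main theorems and reduces the existence problem to trees. Section 4 proves the main theorems. Section 5 gives explicit formulas and examples. Section 6 treats the two questions from [7] and lists open problems.

### 1.3 Notation

Throughout, $\epsilon\ge0$, $0\le\delta<1$, and $(\epsilon,\delta)\ne(0,0)$. We put
$$\lambda=e^\epsilon,\qquad \theta=\frac{1-\delta}{\lambda+1}.$$
We write $[i:j]=\{i,\dots,j\}$, $[k]=[1:k]$, and $u_+=\max\{u,0\}$. For vectors, $x\le y$ and the maximum $x\vee y$ are coordinatewise, and $|x|$ is the sum of the coordinates. We write $x\asymp y$ if $x\le\lambda y$ and $y\le\lambda x$. The unit vector in coordinate $k$ is $e_k$.

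For a distribution $P$ on $[q]$, let $s_k(P)=P([k])$ and $\bar P=(P_2,\dots,P_q)$. The *error* of $P$ is $|\bar P|=1-P_1$.

## 2 Rainbow Differential Privacy

We use the model of [6, 7]. Datasets are the vertices of a finite graph $(\mathcal D,\sim)$, and there are $q$ outputs, called colors.

**Definition 1.** A *rainbow* is a ranking of the colors, and a *rainbow graph* assigns a rainbow to each dataset. A *region* is a connected component of the subgraph induced by the datasets of one rainbow. A *boundary dataset* is one that has a neighbor with a different rainbow.

Within a region, we number the colors $1,\dots,q$ from most to least preferred, and $\operatorname{dist}$ is the distance inside the region. We identify the output $\mathcal M(d)$ of a mechanism with its distribution.

**Definition 2.** Distributions $P,Q$ are *close* if $P(S)\le\lambda Q(S)+\delta$ and $Q(S)\le\lambda P(S)+\delta$ for every set $S$ of colors. A mechanism is $(\epsilon,\delta)$-DP if its values at neighboring datasets are close.

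As in [5], define
$$T(s)=\min\{1,\ \lambda s+\delta,\ 1-(1-s-\delta)/\lambda\},\qquad 0\le s\le1. \tag{1}$$
This function is continuous, concave, and nondecreasing, with $T(0)=\delta$ and $T(s)\ge\min\{1,s+\delta\}$. It equals $\lambda s+\delta$ for $s\le\theta$, and $1-(1-s-\delta)_+/\lambda$ for $s\ge\theta$. Applying Definition 2 to $S$ and its complement shows that
$$P,Q\text{ are close}\iff Q(S)\le T(P(S))\text{ for all }S. \tag{2}$$
We write $TP$ for the distribution with $s_k(TP)=T(s_k(P))$ for $k\in[q]$. For $\delta=0$ this is the operator of [7]. For $\delta>0$ it differs; see Section 6.1.

**Definition 3.** We write $P\preceq Q$, and say that $Q$ *dominates* $P$, if $s_k(P)\le s_k(Q)$ for all $k$. A *boundary condition* gives each boundary dataset $b$ a distribution $m_b$, its *label*. An *extension* is an $(\epsilon,\delta)$-DP mechanism that agrees with the labels. It is *optimal* if it dominates every extension at every dataset.

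This is the sense of optimality used in the proofs and the counterexample of [7]. An optimal extension is necessarily unique.

**Definition 4.** A boundary condition is *valid* if neighboring boundary datasets have close labels, and
$$m_b(S)\le T^{\operatorname{dist}(b,b')}(m_{b'}(S)) \tag{3}$$
for all $S$ and all boundary datasets $b,b'$ in a common region.

By (2), validity is necessary for an extension to exist. For a homogeneous condition, (3) is automatic, so our definition agrees with that of [7].

Every edge between two regions joins two boundary datasets, so the regions can be treated separately. We call a finite connected graph with some labeled vertices, all vertices having the rainbow $(1,\dots,q)$, a *labeled graph*. Each region is a labeled graph.

Conversely, each labeled graph occurs as a region. To see this, give every labeled vertex a new neighbor that has the same label and ranks the last two colors in the opposite order. If no vertex is labeled, the constant mechanism $e_1$ is optimal, and we omit this case from our formulas.

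## 3 Optimal Mechanisms for Non-Homogeneous Boundary Conditions

With two colors, the optimal probability of the favorite color is the smallest of the upper bounds imposed by the individual labels [5]. With more colors, this rule can fail even when an optimal extension exists.

**Example 1.** Let $\lambda=2$ and $\delta=0$. Let one unlabeled vertex have two neighbors, labeled $P=(0.3,0.3,0.4)$ and $Q=(0.35,0.45,0.2)$. Applying the binary rule to each prefix sum gives $(0.6,0.2,0.2)$, which is not close to $Q$. However, $(0.575,0.225,0.2)$ is close to both labels. It is optimal because its last two coordinates are as small as the labels allow.

We will see that these two labels admit an optimal extension on every graph. The two labels in [7, Example 1] do not, although they are also close. The following notions describe the difference.

**Definition 5.** A *palette* is a set $\mathcal F$ of distributions on $[q]$.

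- It is *admissible* if every labeled graph with labels in $\mathcal F$ that has an extension has an optimal one.
- It is *free* if every labeled graph with labels in $\mathcal F$ has an optimal extension.
- It is *interlaced* if $\mathcal O=\{T^tP:P\in\mathcal F,\ t\ge0\}$ is totally ordered by $\preceq$, and any $X,Y\in\mathcal O$ with $X\preceq Y\preceq TX$ are close.

A palette is free if and only if it is admissible and its members are pairwise close. Indeed, any two members can label adjacent vertices, and pairwise close labels are extended by copying one label to all unlabeled vertices.

In this language, the main theorem of [7] says that *palettes with one member are free*. By Lemma 1 below, such palettes are interlaced. So is every palette when $q=2$, since $Y$ is then a mixture of $X$ and $TX$. Our first result therefore contains both cases.

**Theorem 1.** *Consider a rainbow graph with a valid boundary condition. Suppose that each region satisfies one of the following conditions, where $b$ ranges over its boundary datasets.*

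*(i) Its labels form an interlaced palette.*

*(ii) We have $\delta=0$, and $L(d)=\bigvee_b\lambda^{-\operatorname{dist}(d,b)}\bar m_b$ satisfies $|L(d)|\le1-\theta$ throughout the region.*

*Then there is a unique optimal extension. On regions of the two kinds it is, respectively,*
$$\mathcal M(d)=\min_b T^{\operatorname{dist}(d,b)}m_b\qquad\text{and}\qquad \mathcal M(d)=\big(1-|L(d)|,\ L(d)\big),$$
*with the minimum taken in the order $\preceq$. For $\delta=0$, condition (ii) holds whenever some extension gives color $1$ probability at least $\theta$ throughout the region.*

Our second result finds all free palettes for $\epsilon$-DP. When $\delta=0$, close distributions have the same support. After deleting unused colors, we may therefore assume full support.

**Theorem 2.** *Let $\delta=0$. A palette of distributions with full support is free if and only if any two members $P,Q$ with $P_1\le Q_1$ are close and satisfy one of the following.*

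*(a) $P_1\ge\theta$.*

*(b) $P_1<\theta\le Q_1$ and $Q_2-P_2\ge(\lambda^2-1)(\theta-P_1)$.*

*(c) $P_1<\theta$, and $T^tQ$ is close to both $T^tP$ and $T^{t+1}P$ for $0\le t\le\tau$, where $\tau=\lceil\epsilon^{-1}\ln(\theta/P_1)\rceil$.*

*For a free palette, the optimal extension is given by formula (6) below.*

In particular, a palette is free as soon as all its pairs are. Our third result concerns labels that need not be close to each other.

**Theorem 3.** *Let $q\ge3$ and $0\le\beta\le1$. The palette $\mathcal F_\beta$ of all distributions with error at most $\beta$ is admissible if and only if $\beta\le\beta^*$, where*
$$\beta^*=\begin{cases}\dfrac{\lambda}{\lambda+1}\,\displaystyle\min_{t\in\mathbb Z_{\ge0}}\frac{\lambda^t+(q-2)\lambda^{-t}}{q-1}&\text{if }\delta=0,\\[2mm] T(\delta)&\text{if }\delta>0,\ q=3,\\ \delta&\text{if }\delta>0,\ q\ge4.\end{cases}$$
*For $\delta=0$, every valid boundary condition with errors at most $\beta^*$ has an optimal extension.*

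We prove Theorems 1–3 in Section 4. Gu et al. reduce homogeneous conditions to line graphs. For arbitrary palettes, trees play this role, by the standard device of unfolding a graph into its universal cover.

**Theorem 4.** *For any $(\epsilon,\delta)$, a palette is admissible if and only if the defining property holds on all labeled trees.*

*Proof.* Assume the property for trees, and take a labeled graph that has an extension. Its universal cover is the tree of non-backtracking walks from a fixed vertex. Let $\pi$ send a walk to its endpoint, and lift the labels along $\pi$.

Every extension lifts to the ball $B_r(u)$ of radius $r$ around a vertex $u$ of the cover. This ball is a finite tree, so it has an optimal extension $\mathcal M_{u,r}$. The value $\mathcal M_{u,r}(u)$ depends only on $\pi(u)$ and $r$, and it is nonincreasing in $r$ in the order $\preceq$. Call its limit $\mathcal M(\pi(u))$. Then $\mathcal M$ agrees with the labels and dominates every extension.

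If $u\sim v$, then $B_{r-1}(v)\subseteq B_r(u)\subseteq B_{r+1}(v)$, and hence
$$\mathcal M_{v,r+1}(v)\preceq\mathcal M_{u,r}(v)\preceq\mathcal M_{v,r-1}(v).$$
So the close distributions $\mathcal M_{u,r}(u)$ and $\mathcal M_{u,r}(v)$ converge to $\mathcal M(\pi(u))$ and $\mathcal M(\pi(v))$. Closeness passes to limits, so $\mathcal M$ is an optimal extension. The converse is immediate. ∎

## 4 Existence and Non-Existence of Optimal Mechanisms

We first establish six lemmas and then prove Theorems 1–3. The first lemma is the form of [7, Lemmas 1 and 2] for the operator (1).

**Lemma 1.** *The distribution $TP$ is close to $P$ and dominates every distribution close to $P$. Also, $P\preceq Q$ implies $TP\preceq TQ$. Consequently, every extension satisfies $\mathcal M(d)\preceq T^{\operatorname{dist}(d,b)}m_b$ for every labeled vertex $b$.*

*Proof.* For $k\in S$, the intervals $[s_{k-1}(P),s_k(P)]$ and $[P(S\cap[k-1]),P(S\cap[k])]$ have equal length, and the second starts no later than the first. By concavity,
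$$(TP)(S)\le T(0)+\sum_{k\in S}\Big(T\big(P(S\cap[k])\big)-T\big(P(S\cap[k-1])\big)\Big)=T(P(S)).$$
Thus $TP$ is close to $P$ by (2). Taking $S=[k]$ in (2) gives the dominance claim. The rest follows from the monotonicity of $T$ and induction along a shortest path. ∎

**Lemma 2.** *Let $\mathcal F$ be admissible, and let $X$ be a value of the optimal extension on a graph $H$ with labels in $\mathcal F$. Then $\mathcal F\cup\{X\}$ is admissible.*

*Proof.* We may assume $X\notin\mathcal F$, so $X$ occurs at an unlabeled vertex $h$ of $H$. Take a graph with labels in $\mathcal F\cup\{X\}$ that has an extension. At each vertex labeled $X$, erase the label and attach a copy of $H$, identifying that vertex with $h$.

Every extension on the old graph continues to the new graph, by using the optimal extension on each copy of $H$. So the new graph has an optimal extension, and its value at each identified vertex dominates $X$. That value is also dominated by $X$, by restriction to the copy of $H$. Hence it equals $X$, and restriction to the old graph gives an optimal extension. ∎

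In Lemmas 3–6 we assume $\delta=0$, so that $\lambda>1$ and $1-\theta=\lambda\theta$.

**Lemma 3.** *If $P_1,Q_1\ge\theta$, then $P$ and $Q$ are close if and only if $\bar P\asymp\bar Q$.*

*Proof.* Closeness means $P\asymp Q$. If $\bar P\asymp\bar Q$, then $Q_1\le1-(1-P_1)/\lambda\le\lambda P_1$, where the last step is equivalent to $P_1\ge\theta$. By symmetry, $P_1\le\lambda Q_1$. ∎

We now introduce the change of coordinates. For $0<s\le1$ and for distributions with $P_1>0$, define
$$\psi(s)=\max_{j\in\mathbb Z_{\ge0}}\lambda^j(1-\lambda^js),\qquad \Psi_k(P)=\psi(s_{k-1}(P))-\psi(s_k(P))\quad(2\le k\le q). \tag{4}$$
Let $\Psi(P)=(\Psi_2(P),\dots,\Psi_q(P))$. The function $\psi$ linearizes $T$, in the classical sense of Schröder's functional equation.

**Lemma 4.**

1. *$\Psi$ is a bijection onto $[0,\infty)^{q-1}$, with $|\Psi(P)|=\psi(P_1)$ and $\Psi(TP)=\Psi(P)/\lambda$.*
2. *We have $\Psi(P)\ge\bar P$, and $\Psi_k(P)=P_k$ if $s_{k-1}(P)\ge\theta$. Moreover, $P_1\ge\theta$ if and only if $|\Psi(P)|\le1-\theta$, and then $\Psi(P)=\bar P$.*
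3. *If $X\preceq Y$ have full support, then $\Psi_k(X)/X_k\ge\Psi_k(Y)/Y_k$ for $k\ge2$.*
4. *Let $P,Q$ be close, with full support and $P_1<\theta\le Q_1$. Then condition (b) of Theorem 2 is equivalent to $\Psi(P)\le\bar P\vee\bar Q$.*

*Proof.* In the maximum in (4), term $j+1$ minus term $j$ equals $\lambda^j(\lambda^2-1)(\theta-\lambda^js)$. So the maximum is attained at the least $j$ with $\lambda^js\ge\theta$. Hence $\psi(s)=1-s$ on $[\theta,1]$, and $\psi$ has slope $-\lambda^{2j}$ on $[\theta\lambda^{-j},\theta\lambda^{1-j}]$ for $j\ge1$. In particular, $\psi$ is a convex decreasing bijection from $(0,1]$ to $[0,\infty)$.

We have $\psi(T(s))=\psi(s)/\lambda$. This is immediate for $s\ge\theta$, and for $s<\theta$ it follows by shifting $j$. Since $\sum_{i>k}\Psi_i(P)=\psi(s_k(P))$, part 1 follows. Part 2 follows from the slopes. Part 3 is the monotonicity of the chord slopes of a convex function.

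In part 4, closeness gives $P_1\ge\theta/\lambda$, so $\psi$ has slope $-\lambda^2$ on $[P_1,\theta]$. If $s_2(P)\le\theta$, both conditions fail, because
$$\Psi_2(P)=\lambda^2P_2>\max\{P_2,Q_2\}\quad\text{and}\quad Q_2-P_2\le(\lambda-1)P_2\le(\lambda-1)(\theta-P_1).$$
If $s_2(P)>\theta$, then $\Psi(P)=\bar P+(\lambda^2-1)(\theta-P_1)e_2$, which gives the equivalence. ∎

The next lemma is the key to the converses. It turns optimality on a long path into an inequality at the two ends.

**Lemma 5.** *Let $\{P,Q\}$ be admissible, with full support. If $X$ is close to $P$, $Y$ is close to $Q$, and $j\in\{0,1\}$, then*
$$|\Psi(TP)\vee\lambda^j\Psi(TQ)|\le|\Psi(X)\vee\lambda^j\Psi(Y)|.$$

*Proof.* Choose $r\ge0$ with $\lambda^{-r}|\Psi(Z)|\le(1-\theta)/2$ for all $Z\in\{X,Y,TP,TQ\}$. Let $t$ be large and $n=2t-j$. Take a path of unlabeled vertices $0,\dots,n$. Join $0$ to a vertex labeled $P$, and join $n$ to a vertex labeled $Q$. Put
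$$\mathcal M_{X,Y}(i)=\Psi^{-1}\big(\lambda^{-i}\Psi(X)\vee\lambda^{i-n}\Psi(Y)\big).$$

All coordinates of $\Psi(X)$ and $\Psi(Y)$ are positive. So for large $t$ and $0\le i\le r$, we have $\mathcal M_{X,Y}(i)=T^iX$ and $\mathcal M_{X,Y}(n-i)=T^iY$. For $r\le i\le n-r$, the first coordinate of $\mathcal M_{X,Y}(i)$ is at least $\theta$. Lemmas 1 and 3 now show that $\mathcal M_{X,Y}$ is an extension. The same holds for $\mathcal M_{TP,TQ}$.

Let $\mathcal M$ be the optimal extension. It dominates $\mathcal M_{TP,TQ}$, so Lemma 1 forces $\mathcal M(r)=T^{r+1}P$ and $\mathcal M(n-r)=T^{r+1}Q$. The privacy constraints from these two vertices to $t$ give
$$\overline{\mathcal M(t)}\ge\lambda^{-t}\big(\Psi(TP)\vee\lambda^j\Psi(TQ)\big).$$
On the other hand, the error of $\mathcal M(t)$ is at most that of $\mathcal M_{X,Y}(t)$, which is $\lambda^{-t}|\Psi(X)\vee\lambda^j\Psi(Y)|$. ∎

**Lemma 6.** *Let $\{P,Q\}$ be free, with full support. Then $\Psi(P)\asymp\Psi(Q)$. Among the distributions close to both $P$ and $Q$ there is a greatest one, $G$. The palettes $\{P,Q,G\}$ and $\{TP,TQ,G\}$ are free.*

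*Proof.* Lemma 5 with $j=1$, $X=Q$, and $Y=TQ$ gives $|\Psi(TP)\vee\Psi(Q)|\le|\Psi(Q)|$. Hence $\Psi(P)\le\lambda\Psi(Q)$, and the other inequality is symmetric.

Next take a triangle of unlabeled vertices $x,y,z$. Join a vertex labeled $P$ to $x$ and $z$, and a vertex labeled $Q$ to $y$ and $z$. The assignments $(TP,P,P)$ and $(Q,TQ,Q)$ to $(x,y,z)$ are extensions. So is $(P,P,Z)$, for every $Z$ close to both labels.

The optimal extension is therefore $(TP,TQ,G)$, where $G$ dominates every such $Z$. These three values are pairwise close, as are $P,Q,G$. Both palettes are admissible by Lemma 2, so they are free. ∎

*Proof of Theorem 1.* We treat one region at a time.

In case (i), applying (3) to prefixes gives $\mathcal M(b)=m_b$. Let $d\sim d'$, and assume without loss of generality that $\mathcal M(d)\preceq\mathcal M(d')$. If $b$ attains the minimum at $d$, then
$$\mathcal M(d')\preceq T^{\operatorname{dist}(d',b)}m_b\preceq T\mathcal M(d).$$
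The two values are thus close by interlacing. Optimality follows from Lemma 1.

In case (ii), (3) and $T(s)\le\lambda s$ give $L(b)=\bar m_b$. Neighbors satisfy $L(d)\asymp L(d')$, so $\mathcal M$ is an extension by Lemma 3. Every extension $\mathcal M'$ satisfies $\overline{\mathcal M'(d)}\ge L(d)$. This proves both optimality and the last sentence of the theorem. ∎

*Proof of Theorem 2.*

**Step 0. A consequence of (c).** For $t\ge\tau$, the three distributions in (c) have first coordinate at least $\theta$. By Lemmas 3 and 4, the closeness requirement at any such $t$ is equivalent to
$$\Psi(Q)\le\Psi(P)\le\lambda\Psi(Q). \tag{5}$$
Thus (c) implies (5), and it implies the stated closeness for all $t\ge0$.

**Step 1. Necessity.** Let $\{P,Q\}$ be free, with $P_1\le Q_1$. We may assume $P_1<\theta$. Take $G$ from Lemma 6, and note that $G_1\le\lambda P_1=(TP)_1$.

Suppose first that $G_1=\lambda P_1$. Lemma 6 applied to $\{P,G\}$ gives $\Psi(TP)\le\Psi(G)$. The two vectors have equal sums, so $G=TP$. Hence $\{Q,TP\}$ is free. Repeated use of Lemma 6 shows that $\{T^tP,T^tQ\}$ and $\{T^tQ,T^{t+1}P\}$ are free for all $t$. This gives (c).

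Now suppose that $G_1<\lambda P_1$. Then
$$\bar G=(\bar P\vee\bar Q)/\lambda,$$
since otherwise we could improve $G$ by moving a little mass to color $1$. If $Q_1\ge\theta$, then $G_1\ge\theta$, because $G\succeq Q$. Lemma 6 gives $\Psi(P)\le\lambda\Psi(G)=\bar P\vee\bar Q$, which is (b) by Lemma 4(4).

It remains to rule out the case where $G_1<\lambda P_1$ and $Q_1<\theta$. Write $\{R,R'\}=\{P,Q\}$ with $R_2\ge R'_2$. Since $TR$ is close to $G$, we have $(TR)_2\le\lambda G_2=R_2$. This forces $s_2(R)>\theta$, as otherwise $(TR)_2=\lambda R_2$. Both $TR$ and $TR'$ dominate $R$, so both have $s_2>\theta$. Put $a=\Psi(TR)$ and $a'=\Psi(TR')$. For $k\ge3$,
$$a_k=(TR)_k=R_k/\lambda,\qquad a'_k=(TR')_k.$$

Let $Z\in\{R,R'\}$, and let $k\ge3$ satisfy $(TZ)_k<\lambda Z_k$. Since $Z_1<\theta$, we have $(TZ)_2>Z_2/\lambda$. So for small $\eta>0$, the perturbation $TZ+\eta(e_k-e_2)$ is close to $Z$. Its image under $\Psi$ is $\Psi(TZ)+\eta(e_k-e_2)$, because all prefix sums that change stay above $\theta$. For $Z=R$, every $k\ge3$ is allowed. For $Z=R'$, every $k\ge3$ with $a'_k<a_k$ is allowed, since $a_k=R_k/\lambda\le R'_k$.

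Suppose $a$ and $a'$ are incomparable coordinatewise. Whichever of them attains $\max\{a_2,a'_2\}$ is strictly smaller than the other at some $k\ge3$. Perturb it using that $k$. In case of a tie, perturb both. For small $\eta$, this lowers coordinate $2$ of $a\vee a'$ and leaves its other coordinates unchanged, contradicting Lemma 5 with $j=0$.

So $a$ and $a'$ are comparable. Since $P_1\le Q_1$, we obtain $\Psi(Q)\le\Psi(P)=\lambda\Psi(TP)$. Lemma 4(3), applied to $Q\preceq TP$, now gives $\bar Q\le\lambda\overline{TP}$. Also $\bar P\le\lambda\overline{TP}$. Therefore $\bar G\le\overline{TP}$, so $G_1\ge\lambda P_1$, a contradiction.

**Step 2. Sufficiency.** Assume the pairwise conditions, and take any labeled graph with labels in the palette. We show that
$$\mathcal M(d)=\Psi^{-1}(x(d)),\qquad x(d)=\bigvee_b\lambda^{-\operatorname{dist}(d,b)}\Psi(m_b), \tag{6}$$
is an optimal extension.

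A pair of type (a) or (b) satisfies $\Psi(Q)=\bar Q$ and $\bar P\le\Psi(P)\le\bar P\vee\bar Q$. Together with (5), this shows that $\Psi(P)\asymp\Psi(Q)$ for every pair. Hence only the nearest labeled vertices matter in (6). If they are at distance $t$ from $d$, and $A(d)$ is the set of their labels, then
$$x(d)=\lambda^{-t}\bigvee_{R\in A(d)}\Psi(R).$$
In particular, $\mathcal M$ agrees with the labels.

Let $d$ be unlabeled, and let $P\in A(d)$ have the least first coordinate. We check that $\mathcal M(d)$ dominates the value of every extension at $d$, and that it is close to all of $A(d)$ when $t=1$.

If $(P,R)$ has type (c) for every $R\in A(d)$, then $\mathcal M(d)=T^tP$ by (5). The two claims follow from Lemma 1 and (c).

Otherwise, $(P,Q)$ has type (a) or (b) for some $Q\in A(d)$, possibly $Q=P$. Put $y=\bigvee_{R\in A(d)}\bar R$. Every $R\in A(d)$ satisfies $\Psi(R)\le y$. This is clear if $R_1\ge\theta$. If $R_1<\theta$, then $(P,R)$ has type (c), so $\Psi(R)\le\Psi(P)\le\bar P\vee\bar Q$. Hence $x(d)=\lambda^{-t}y\le\bar Q$, and Lemma 4(2) gives $\overline{\mathcal M(d)}=\lambda^{-t}y$. Every extension $\mathcal M'$ has $\overline{\mathcal M'(d)}\ge\lambda^{-t}y$, which proves dominance. If $t=1$ and $R\in A(d)$, then $\bar R/\lambda\le\overline{\mathcal M(d)}\le\bar R$ and $x(d)\ge\Psi(TR)$. Thus $R_1\le\mathcal M(d)_1\le(TR)_1\le\lambda R_1$, which proves closeness.

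Adjacent labels are close by assumption, so only edges between unlabeled vertices $d\sim d'$ remain. Suppose some label $Q$ has $Q_1\ge\theta$. Then $x(d),x(d')\le\Psi(Q)$, so both values have first coordinate at least $\theta$. Since $x(d)\asymp x(d')$, Lemma 3 applies.

Otherwise, all pairs of labels have type (c). Then $\mathcal M(d)=T^tP$ and $\mathcal M(d')=T^{t'}P'$ as above, and we may assume $t'\in\{t,t+1\}$. If $t'=t$, the values are close by Step 0. If $t'=t+1$, then $A(d)\subseteq A(d')$, so $P'_1\le P_1$, and Step 0 applies again. ∎

*Proof of Theorem 3.*

**Case 1: $\delta=0$.** Put $\gamma_t=(\lambda^t+(q-2)\lambda^{-t})/(q-1)$, so that $\beta^*=(1-\theta)\min_t\gamma_t$.

Take a valid boundary condition with errors at most $\beta^*$, and fix $d$. Let $L_k(d)$ be the largest coordinate of $L(d)$, and let it be attained by a labeled vertex $b$ at distance $t$. Then $(m_b)_k=\lambda^tL_k(d)$. By validity, $\bar m_b=L(b)\ge\lambda^{-t}L(d)$. Hence
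$$\beta^*\ge|\bar m_b|\ge\lambda^{-t}|L(d)|+(\lambda^t-\lambda^{-t})L_k(d)\ge\gamma_t|L(d)|.$$
So $|L(d)|\le1-\theta$, and Theorem 1 applies.

Conversely, suppose that $\beta>\beta^*$ and $\mathcal F_\beta$ is admissible. Let
$$R^0=\Big(\theta,\frac{1-\theta}{q-1},\dots,\frac{1-\theta}{q-1}\Big),$$
and let $t$ be the least minimizer of $\gamma_t$. We claim that every $R$ near $R^0$ is a value of an optimal extension with labels in $\mathcal F_\beta$. If $t=0$, then $R\in\mathcal F_\beta$ and the claim is clear.

If $t\ge1$, join a center to $q-1$ paths of length $t$, indexed by $k\in[2:q]$. Put $R$ at the center. At distance $i$ along path $k$, give mass $\lambda^iR_k$ to color $k$, mass $\lambda^{-i}R_l$ to each color $l\notin\{1,k\}$, and the rest to color $1$. Use the values at the leaves as labels.

For $R=R^0$, the error at distance $i$ is $(1-\theta)\gamma_i$. Convexity and $\gamma_t<\gamma_0=1$ give $\gamma_i<1$ for $1\le i\le t$. So the first coordinates away from the center exceed $\theta$. At distance $1$ they lie strictly between $R_1$ and $\lambda R_1$, because $1/\lambda<\gamma_1<1$. The leaves have error $\beta^*<\beta$.

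These strict inequalities persist for $R$ near $R^0$. With Lemma 3, they show that the assignment is an extension with labels in $\mathcal F_\beta$. Leaf $k$ forces every extension to give color $k$ mass at least $R_k$ at the center. So the optimal value there is $R$, proving the claim.

Now choose distinct $R,R'$ near $R^0$ with $R_1=R'_1<\theta$, which is possible since $q\ge3$. They are close, so $\{R,R'\}$ is free by Lemma 2. By Theorem 2, the pair has type (c). Since $|\Psi(R)|=|\Psi(R')|$, (5) gives $R=R'$, a contradiction.

**Case 2: $\delta>0$ and $q\ge4$.** Every label with error at most $\delta$ is close to $e_1$. So for $\beta\le\delta$, it is optimal to put $e_1$ at all unlabeled vertices.

Let $\beta>\delta$. Choose $0<\eta\le\min\{\delta,\beta-\delta,1-\delta-\theta\}$ and put $u=\eta/\lambda$. Giving mass zero to any further colors, define
$$P=(1-\delta-\eta,\eta,0,\delta),\qquad Q=(1-\delta-\eta,0,\eta,\delta),$$
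$$X=(1-u,0,0,u),\qquad Y=(1-2u,u,u,0).$$
For $Z\in\{X,Y\}$, we have $\sum_k(P_k-\lambda Z_k)_+=\delta$. Since $1-u=T(P_1)\le\lambda P_1+\delta$, we also have $\sum_k(Z_k-\lambda P_k)_+\le\delta$. So $X$ and $Y$ are close to $P$, and by symmetry to $Q$.

Consider one unlabeled vertex with neighbors labeled $P$ and $Q$. An optimal value $Z$ dominates $Y$, so $Z_4=0$. The constraints for the sets $\{2,4\}$ and $\{3,4\}$ then give $Z_2,Z_3\ge u$. Thus $Z_1<X_1$, a contradiction.

**Case 3: $\delta>0$ and $q=3$.** Call numbers $u,v\in[0,1]$ close if $(u,1-u)$ and $(v,1-v)$ are close. This is equivalent to $u\le T(v)$ and $v\le T(u)$, and it holds if $|u-v|\le\delta$. The least number close to $u$ is $\ell(u)=1-T(1-u)$, and $\ell(u)\le v$ is equivalent to $u\le T(v)$.

Every nontrivial subset of three colors is a singleton or the complement of one. So two distributions are close exactly when their errors, their second coordinates, and their third coordinates are close.

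Suppose the labels have error at most $T(\delta)$ and an extension exists. For unlabeled $d$ and $k\in\{2,3\}$, let $a_k(d)$ be the maximum of $\ell((m_b)_k)$ over labeled neighbors $b$, or $0$ if there are none. Then $a_k(d)\le\delta$, and every extension gives color $k$ mass at least $a_k(d)$.

Consider the $[0,1]$-valued functions on the vertices that equal the error at labeled vertices, have close values along edges, and are at least $a_2+a_3$ at unlabeled vertices. This class contains the error function of every extension. It is compact and closed under pointwise minima, so it has a least element $E$.

At the unlabeled vertices, replace $E$ by its minimum with $\max\{a_2+a_3,\delta\}$. Every changed value is at least $\delta$, and every resulting value is at most $T(\delta)$, since $\min\{1,2\delta\}\le T(\delta)$. So the inequalities $E(d')\le T(E(d))$ along edges are preserved. Minimality gives $E\le\max\{a_2+a_3,\delta\}$ at unlabeled vertices. There, set
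$$\mathcal M(d)=\big(1-E(d),\ E(d)-a_3(d),\ a_3(d)\big).$$
For $k\in\{2,3\}$, coordinate $k$ lies in $[a_k(d),\delta]$, so $\mathcal M$ is an extension. It minimizes both the error and the third coordinate, so it is optimal.

Finally, let $\beta>T(\delta)$, so that $2\delta\le T(\delta)<1$. For small $\eta>0$, put $w=T(\delta)+\eta$, $u=\ell(w)$, and $v=\ell(u)$. Then $u>\delta$ and $v>0$, while $u\to\delta$ and $v\to0$ as $\eta\to0$. Choose $\eta\le\delta$ with $w\le\beta$, $u\le2\delta$, and $2v\le\delta$.

Take a path $b\sim x\sim z\sim y\sim b'$ with labels $m_b=(1-w,0,w)$ and $m_{b'}=(1-w,T(\delta),\eta)$. By the coordinatewise test above, both rows below are extensions.

| $x$ | $z$ | $y$ |
|---|---|---|
| $(1-u,0,u)$ | $(1-2v,v,v)$ | $(1-u,u,0)$ |
| $(1-u,0,u)$ | $(1-v,0,v)$ | $(1-u,\delta,u-\delta)$ |

By the first row, an optimal $\mathcal M$ has $\mathcal M(y)_3=0$. Its error at $y$ is at least $u$, so $\mathcal M(y)_2\ge u$ and $\mathcal M(z)_2\ge v$. Also $\mathcal M(z)_3\ge\ell(\ell(w))=v$. Its error at $z$ is therefore at least $2v$, so it does not dominate the second row. ∎

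## 5 Designing the Optimal Mechanism

### 5.1 Special Case $\delta=0$

Inverting (4) turns (6) into the closed form
$$s_k(\mathcal M(d))=\max_{j\in\mathbb Z_{\ge0}}\lambda^{-j}\Big(1-\lambda^{-j}\sum_{i>k}\max_b\lambda^{-\operatorname{dist}(d,b)}\Psi_i(m_b)\Big). \tag{7}$$
The inner maximum is McShane's Lipschitz extension formula [8], applied to $\ln\Psi_i$.

Formula (7) also gives both mechanisms of Theorem 1, provided the labels have positive first coordinates. In case (ii), $\Psi(m_b)=\bar m_b$, so $x(d)=L(d)$.

In case (i), it suffices to show that $X\preceq Y$ in $\mathcal O$ implies $\Psi(Y)\le\Psi(X)$. This is clear if $Y=e_1$. Otherwise, take the largest $j$ with $T^jX\preceq Y$. Then $Y\preceq T^{j+1}X\preceq TY$, so $T^tY$ and $T^{t+j+1}X$ are close for all $t$. Taking $t$ large gives $\Psi(Y)\le\lambda^{-j}\Psi(X)$.

### 5.2 General Case $\delta>0$

Here the threshold of Theorem 3 is small when $\delta$ is, but Theorem 1(i) still applies. The next lemma gives explicit interlaced palettes. For instance, it lets each boundary dataset use randomized response with its own error rate, as long as the rates are at most $1-\theta$ and the labels are pairwise close.

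**Lemma 7.** *Suppose the members of a palette are pairwise close, have first coordinate at least $\theta$, and have vectors $\bar P$ that are totally ordered coordinatewise. Then the palette is interlaced, and hence free.*

*Proof.* Call $(P,Q)$ *nested* if $P,Q$ are close, $P_1\ge\theta$, and $\bar Q\le\bar P$. We show that $Q$ is then close to $TP$, and that $(TP,TQ)$ is nested. By induction, $P\preceq Q\preceq TP\preceq TQ\preceq\cdots$, and terms at most two positions apart are close. This gives interlacing.

The vector $\lambda\overline{TP}$ is obtained from $\bar P$ by deleting mass up to $\delta$, starting at color $q$. Explicitly, $\lambda(TP)_k=\min\{P_k,(P([k:q])-\delta)_+\}$ for $k\ge2$. Hence $\overline{TQ}\le\overline{TP}\le\bar P$.

If $1\in S$, then $(TP)(S)\le T(P(S))\le T(Q(S))$. If $1\notin S$, then $(TP)(S)\le P(S)\le T(Q(S))$. So $Q$ is close to $TP$.

Only color $1$ can contribute positively to $(TQ)(S)-\lambda(TP)(S)$. Its contribution is at most $\delta$, since $(TQ)_1\le\lambda Q_1+\delta\le\lambda(TP)_1+\delta$.

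To bound $(TP)(S)-\lambda(TQ)(S)$, let $j$ be the last color with $(TQ)_j>0$. We may assume that $1\notin S$ and $[j+1:q]\subseteq S$. Then $S=S'\cup[i:q]$ with $i\in\{j,j+1\}$ and $S'\subseteq[2:j-1]$. No mass is deleted from $S'$ in either $P$ or $Q$. If $P([i:q])\le\delta$, then
$$\lambda(TP)(S)=P(S')\le\lambda Q(S')+\delta\le\lambda\big(\lambda(TQ)(S)+\delta\big).$$
Otherwise,
$$\lambda(TP)(S)=P(S)-\delta\le\lambda Q(S)\le\lambda\big(\lambda(TQ)(S)+\delta\big).$$
Thus $TP$ and $TQ$ are close. ∎

### 5.3 Numerical Results

Let $\lambda=2$ and $\delta=0$, so that $\theta=1/3$. Theorem 2 decides the following pairs.

| $P$ | $Q$ | Conclusion |
|---|---|---|
| $(0.4,0.4,0.2)$ | $(0.5,0.2,0.3)$ | free by (a), though incomparable in $\preceq$ |
| $(0.3,0.3,0.4)$ | $(0.35,0.45,0.2)$ | free by (b) |
| $(0.2,0.4,0.4)$ | $(0.3,0.4,0.3)$ | free by (c), with $\tau=1$ |
| $(0.2,0.1,0.7)$ | $(0.4,0.1,0.5)$ | not free: (a) and (b) fail, and (c) fails at $t=1$ |

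The second row is Example 1, and the last is the counterexample of [7].

For $q=3,4,5,10$, the thresholds $\beta^*$ are $2/3$, $2/3$, $7/12$, and $4/9$. For general $\lambda$ and $\delta=0$, we have $\beta^*=\lambda/(\lambda+1)$ exactly when $q\le\lambda+2$. For fixed $\epsilon$ and large $q$, the threshold has order $q^{-1/2}$. In that regime Theorem 1(ii), whose constant does not depend on $q$, is the more useful criterion.

## 6 Discussions

### 6.1 The Operator for $\delta>0$

The arXiv version of [7] uses the branch $1-(1-s)/\lambda+\delta$, where (1) has $1-(1-s)/\lambda+\delta/\lambda$. The former can violate privacy. For $\lambda=2$ and $\delta=0.1$, it sends $(0.5,0.5)$ to $(0.85,0.15)$, but $0.5>2\cdot0.15+0.1$. Theorem 1 shows that the existence statement of [7] is correct, and that the mechanism should use the function (1) from the binary theory [4, 5].

### 6.2 Lexicographic vs. Dominance Ordering

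Gu et al. ask whether some boundary condition has an extension that is lexicographically greatest at every dataset, but no optimal extension under dominance. The answer is yes.

For $\delta>0$, take Case 2 in the proof of Theorem 3. There is only one unlabeled vertex, so a lexicographically greatest extension exists by compactness. The next example settles the case $\delta=0$.

**Example 2.** Let $\lambda=3/2$, $\delta=0$, and $q=4$, and write probabilities in hundredths. Take unlabeled vertices $x\sim z\sim y$. Give $x$ two neighbors labeled $(8,14,24,54)$ and $(8,14,54,24)$. Give $y$ two neighbors labeled $(8,24,14,54)$ and $(8,54,14,24)$.

The values $X,Z,Y$ of any extension satisfy $X_3=X_4=Y_2=Y_4=36$ and $X_1,Y_1\le12$. Hence $Z_1\le18$, $Z_1+Z_2\le42$, and $Z_1+Z_3\le42$. The extension
$$X=(12,16,36,36),\quad Z=(18,24,24,34),\quad Y=(12,36,16,36)$$
is therefore lexicographically greatest at every vertex. A dominance-optimal extension would have to equal it. But
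$$X'=(10,18,36,36),\quad Z'=(15,27,27,31),\quad Y'=(10,36,18,36)$$
is also an extension, and $s_3(Z')>s_3(Z)$.

### 6.3 Continuous Alphabets

Gu et al. expect their theorem to hold for outputs in $[0,1]$, with smaller outputs preferred and stochastic dominance in place of $\preceq$. It does. If $P$ has distribution function $F$ on $[0,1]$, let $TP$ have distribution function $T\circ F$ there.

Applying Lemma 1 to a partition $[0,x_1],(x_1,x_2],\dots,(x_n,1]$ gives $(TP)(S)\le T(P(S))$ for every union $S$ of its cells. Such unions approximate every Borel set in the measure $P+TP$, and $T$ is continuous. So the inequality holds for all Borel sets. The rest of Lemma 1 and the proof of Theorem 1(i) are unchanged.

### 6.4 Further Directions

Theorem 2 is restricted to $\delta=0$ and to free palettes. For $\delta>0$, and for admissible palettes whose members are far apart, we have sufficient conditions, the exact threshold of Theorem 3, and the reduction to trees. An explicit classification in these cases remains open.
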